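# One score per curve is enough: truncation in functional factor augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Common factors of many functional covariates are often estimated by truncating each covariate to its leading principal component scores and then applying principal component analysis to the stacked scores. With the true eigenfunctions, truncation can remove a pervasive factor completely. We show that estimated eigenfunctions behave differently. For Gaussian idiosyncratic processes with any nonzero covariance operator, the first estimated score retains all $K$ factors at every sample size $n\ge K+2$, with no eigengap or signal-to-noise condition. With $G$ covariates, the squared error of the estimated factor space is at most of order $n/G$ under mild uniformity conditions. For large $n$ and an eigengap at the cut, the bound extends to every truncation level. This order cannot be improved: for a factor that is absent from the true scores, we find the exact phase transition at $G\asymp n$.

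## 1 Introduction

Factor models are a standard way to describe dependence among many functional covariates. In the functional factor augmentation structure (fFAS) of Ma, Shen, Feng and Liu (2025), $G$ covariates observed on $n$ subjects share $K$ scalar factors. Covariate $g$ is reduced to its first $m_g$ functional principal component scores, and the factors are extracted from the stacked scores. Related two-stage methods appear in Happ and Greven (2018) and Gao, Shang and Yang (2019).

The first stage selects directions by their variance, whether or not they carry a factor. Ma et al. (2025, Section 2.4) argue, for small isotropic idiosyncratic scores, that $m_g\ge K$ is enough. Golovkine et al. (2023) likewise advise limiting the number of joint components by the number of marginal ones. Tavakoli, Nisol and Hallin (2021, Section 3.1) point out that marginal projections may remove every common component, and they avoid truncation for this reason. In practice, however, the projections are estimated from the same sample as the factors. This suggests a question that appears not to have been asked:

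> Can truncation along *estimated* eigenfunctions lose a factor, and is $m_g\ge K$ needed at all?

The closest results concern averages of local principal components. Fan, Wang, Wang and Zhu (2019) use symmetry to identify the eigenvectors of an expected local projector. We use the same idea in Lemma 1. Symmetry does not order the eigenvalues, and their guarantees, like those of Bhaskara and Wijewardena (2019) and Yang and Ma (2025), need each local estimate to be sufficiently accurate. For a fixed number of blocks with white noise, Baharav et al. (2025) show that stacking leading singular vectors fails when every block is below its detection threshold. Cen, Yan and Cho (2026) obtain an eigengap without local consistency by keeping the full column space of each block, and they note that their proof does not directly cover truncated blocks. None of these results recovers a factor that is orthogonal to the retained population eigenfunctions of every covariate.

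Our contributions, for Gaussian idiosyncratic processes, are as follows.

- We prove two inequalities valid at every sample size $n\ge K+2$ (Theorem 1). One estimated score retains any number of factors. If a covariate loads on a single combination of the factors, $m$ estimated scores retain at least the fraction $m/n$ of its signal.
- We bound the error of the fFAS estimator without assuming that the factors are present in the true retained scores (Theorem 2).
- For a factor that is absent from the true scores, we derive the exact recovery threshold and limiting accuracy (Theorem 3). Estimated eigenfunctions then succeed where the true ones fail for every $G$.

Section 2 studies the scores of one covariate, Section 3 treats factor estimation, and Section 4 concludes. All proofs are in the Supplementary Material.

**Notation.** Let $\mathbb H=L^2(\mathcal T)$. We write $\|\cdot\|$ for vector and operator norms, $\|\cdot\|_{HS}$ for the Hilbert–Schmidt or Frobenius norm, $^*$ for the adjoint, and $x\otimes y$ for the map $h\mapsto\langle y,h\rangle x$. The $j$th largest eigenvalue is $\lambda_j(\cdot)$, the positive semidefinite order is $\preceq$, and $P_F$ is the projector onto the column space $\operatorname{col}(F)$.

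## 2 Truncation in the functional factor augmentation structure

### 2.1 Functional observations and their scores

We write the fFAS as
$$
X_i^{(g)}=B^{(g)}f_i+Z_i^{(g)},\qquad i=1,\dots,n,\quad g=1,\dots,G. \tag{1}
$$
Here $B^{(g)}:\mathbb R^K\to\mathbb H$ is a loading operator, and the $Z_i^{(g)}\sim N(0,C^{(g)})$ are independent, with $C^{(g)}$ of finite trace. The matrix $F=(f_1,\dots,f_n)^\top$ is fixed, or conditioned upon, and is normalized by $F^\top F=nI_K$. Throughout, $n\ge K+2$ and the truncation levels $1\le m_g\le n$ are nonrandom. Curves recorded on a common grid with i.i.d. Gaussian errors, and passed through a fixed linear smoother, again follow (1).

Consider one covariate and drop the index $g$. Let $X:\mathbb H\to\mathbb R^n$ be the map $h\mapsto(\langle X_i,h\rangle)_i$, and put
$$
W=X^*X=\sum_{i=1}^nX_i\otimes X_i,\qquad \widehat\Sigma=W/n,\qquad \Sigma=\mathbb E\widehat\Sigma=BB^*+C .
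$$
Let $(\tau_j,\gamma_j)$ be the eigenpairs of $\Sigma$ in decreasing order. Let $\widehat\gamma_j$ be the ordered eigenfunctions of $\widehat\Sigma$, chosen as measurable functions of $W$. Write $P$ and $\widehat P$ for the projectors onto the first $m$ true and estimated eigenfunctions. The estimated scores are $X\widehat\gamma_1,\dots,X\widehat\gamma_m$, and their Gram matrix is
$$
T=\sum_{j\le m}(X\widehat\gamma_j)(X\widehat\gamma_j)^\top=X\widehat PX^* .
$$

Let $\widehat A$ collect the estimated scores of all covariates. As in Ma et al. (2025), the columns of $\widehat F/\sqrt n$ are the leading $K$ eigenvectors of
$$
\widehat T=\frac1G\widehat A\widehat A^\top=\frac1G\sum_{g=1}^GT^{(g)}.
$$
The strength of the factors in the true retained scores is
$$
\nu=\lambda_K\Big(\frac1G\sum_gB^{(g)*}P^{(g)}B^{(g)}\Big).
$$
It can vanish for a pervasive factor, which is the concern raised by Tavakoli et al. (2021).

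**Example 1.** Let $K=1$, $\tau_1>\dots>\tau_m>1$, and
$$
X_i^{(g)}=\sum_{j\le m}\sqrt{\tau_j}\,\xi_{ij}^{(g)}\gamma_j+f_i\gamma_{m+1},
$$
with independent standard normal $\xi_{ij}^{(g)}$. Every covariate has a loading of norm one. Yet the first $m$ true scores do not depend on $F$, so no method based on them can recover it. They can explain a share of the variance arbitrarily close to one.

### 2.2 Properties of the estimated scores

**Lemma 1.** *There are a number $\sigma\in[0,\operatorname{tr}C]$ and a symmetric $K\times K$ matrix $D$ such that*
$$
\mathbb ET=\sigma I_n+n^{-1}FDF^\top .
$$

The factor space is therefore the strictly leading eigenspace of $\mathbb ET$ exactly when $D$ is positive definite. Without truncation, $D=nB^*B$. True eigenfunctions would give $nB^*PB$, which has rank at most $m$ and is zero in Example 1.

Fix orthonormal vectors $e_1,e_2\perp\operatorname{col}(F)$, and put
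$$
x_l=X^*e_l,\qquad S=W-x_1\otimes x_1-x_2\otimes x_2 .
$$
Then $x_1,x_2\sim N(0,C)$ and $S\succeq0$ are mutually independent.

**Theorem 1.** *Let $n\ge K+2$.*

*(i) If $m=1$ and $C\ne0$, then*
$$
D\succeq\frac{n\kappa}{36}\,B^*B,\qquad\text{where}\quad \kappa=\mathbb E\Big[1-\frac{\lambda_1(S)}{\lambda_1(W)}\Big]>0 .
$$

*(ii) If $B$ has rank at most one, then $D\succeq mB^*B$ for every $m$ and every $C$.*

**Remark 1.** Suppose that all covariates have the same injective $B$ and the same $C\ne0$, and that $m_g=1$. Part (i) and the law of large numbers give $P_{\widehat F}\to P_F$ almost surely as $G\to\infty$ with $n$ fixed, whatever the value of $K$. The noise is needed: if $C=0$, then $\widehat T$ has rank one.

For general $m$ and $K$ we use an expansion. Let $Z\sim N(0,C)$, and write $Z_j=\langle Z,\gamma_j\rangle$ and $b_j=\langle b,\gamma_j\rangle$.

**Lemma 2.** *Suppose $\operatorname{tr}\Sigma\le L$ and $\tau_m-\tau_{m+1}\ge\delta>0$. Then $\sigma=\operatorname{tr}(PC)+O(n^{-1/2})$. For every unit vector $w\in\mathbb R^K$, with $b=Bw$,*
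$$
w^\top Dw=n\,\mathbb E\|\widehat Pb\|^2+2\sum_{j\le m<k}\frac{\mathbb E(b_kZ_j+b_jZ_k)^2}{\tau_j-\tau_k}+O(n^{-1/2}). \tag{2}
$$
*The implied constants depend only on $L$ and $\delta$.*

**Remark 2.** The first term in (2) is the part of the loading that lies in the estimated subspace. The second arises because the eigenfunctions and the scores come from the same sample. When $Pb=0$, it is at least $2m\|b\|^2$. In Example 1, the right side of (2) tends to $2m$ if first $n\to\infty$ and then $\tau_m\to\infty$. Hence the constant in Theorem 1(ii) cannot be improved by more than a factor of two.

## 3 Factor estimation from truncated scores

### 3.1 Estimation error

**Assumption 1.** There are positive constants $L$ and $\rho$ such that

- (A1) (Bounded variance) $\operatorname{tr}\Sigma^{(g)}\le L$ for all $g$;
- (A2) (Pervasive factors) $G^{-1}\sum_gB^{(g)*}B^{(g)}\succeq\rho I_K$.

We also refer to two conditions on an individual covariate, with constants $\epsilon,\delta>0$:

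- (A3) (Non-negligible noise) $\tau_1^{(g)}\ge\|B^{(g)}\|^2+\epsilon$;
- (A4) (Gap at the cut) $\tau^{(g)}_{m_g}-\tau^{(g)}_{m_g+1}\ge\delta$.

Condition (A2) concerns the untruncated loadings. All four conditions hold in Example 1, where $\nu=0$.

**Theorem 2.** *Let Assumption 1 hold.*

*(i) Suppose that each covariate either has $m_g=1$ and satisfies (A3), or has $\operatorname{rank}B^{(g)}\le1$. Then, for all $n\ge K+2$ and $G\ge1$,*
$$
\mathbb E\|P_{\widehat F}-P_F\|_{HS}^2\le c\,\frac nG .
$$

*(ii) Suppose that every covariate satisfies (A3) and (A4). Then, for all $n\ge n_0$ and $G\ge1$,*
$$
\mathbb E\|P_{\widehat F}-P_F\|_{HS}^2\le\frac{c}{G(\nu+1/n)} .
$$

*The constants $c$ and $n_0$ depend only on $K,L,\rho,\epsilon$ and, in (ii), on $\delta$.*

**Remark 3.** The same proof gives the bound $c/G$ without truncation. Part (ii) attains this order when $\nu$ is bounded below. When $\nu=0$, truncation costs a factor $n$, and the estimator remains consistent if $G/n\to\infty$.

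### 3.2 A phase transition and the relationship between $G$ and $n$

**Theorem 3.** *Let $K=1$ and $m_g=1$. Suppose that all covariates have the same loading $b\ne0$ and the same covariance $C$, not depending on $n$, with $\tau_1>\tau_2$ and $\langle b,\gamma_1\rangle=0$. Define*
$$
\theta=\sum_{k\ge2}b_k^2\,\frac{2\tau_1-\tau_k}{(\tau_1-\tau_k)^2}>0 .
$$
*If $n,G\to\infty$ and $n/G\to\alpha\in(0,\infty)$, then*
$$
\Big(\frac{\widehat F^\top F}{n}\Big)^2\longrightarrow\frac{\max(1-\alpha/\theta^2,\,0)}{1+\alpha/\theta}\qquad\text{in probability.}
$$

**Remark 4.** The limit has the form known from spiked covariance models (Baik, Ben Arous and Péché, 2005; Paul, 2007). Here the spike $\theta$ is produced entirely by the estimation of $\gamma_1$, since the true scores are pure noise. The loss in Theorem 2 converges to
$$
2\min\Big\{1,\ \frac{\alpha(1+\theta)}{\theta(\theta+\alpha)}\Big\},
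$$
so the order $n/G$ is sharp for this estimator. In Example 1 with $m=1$ and $\tau_1=2$, we have $\theta=3$. Recovery begins at $G=n/9$, and the squared correlation tends to $2/3$ at $G=n$.

## 4 Conclusion

For Gaussian idiosyncratic processes, consistency of the fFAS factor estimator requires neither $m_g\ge K$ nor that the true retained scores contain the factors. Under the conditions of Theorem 2, truncation changes only the number of covariates needed, and in the worst case this number must grow faster than $n$.

We have not proved a counterpart of Theorem 1 for all $n$ when both $m\ge2$ and $\operatorname{rank}B\ge2$. That case is covered only for large $n$, by Lemma 2 and Theorem 2(ii). The proofs use Gaussian rotation invariance throughout, and Theorems 2 and 3 also use independence across covariates.

---

# SUPPLEMENTARY MATERIAL

## 5 Auxiliary results

We use two published theorems.

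**(B) theorem** (Cordero-Erausquin, Fradelizi and Maurey, 2004). *If $\mathcal K\subset\mathbb R^N$ is an origin-symmetric convex body and $\xi\sim N(0,I_N)$, then*
$$
(t_1,\dots,t_N)\mapsto\log\mathbb P\{\xi\in\operatorname{diag}(e^{t_1},\dots,e^{t_N})\mathcal K\}
$$
*is concave.*

**Spiked eigenvalue limit** (Baik and Silverstein, 2006). *Consider $G$ independent $N(0,\operatorname{diag}(x,1,\dots,1))$ vectors in $\mathbb R^n$, with $x>1$ and $n/G\to\alpha\in(0,\infty)$. The largest eigenvalue of their sample second-moment matrix converges in probability to*
$$
\ell(x)=\begin{cases}x+\alpha x/(x-1),&x>1+\sqrt\alpha,\\ (1+\sqrt\alpha)^2,&\text{otherwise.}\end{cases}
$$

The *association inequality* is Chebyshev's result that two nondecreasing functions of one real random variable have nonnegative covariance.

If $\operatorname{tr}\Sigma\le L$, independence of the subjects gives
$$
\mathbb E\|\widehat\Sigma-\Sigma\|_{HS}^2\le n^{-1}\{4\operatorname{tr}(BB^*)\operatorname{tr}C+3(\operatorname{tr}C)^2\}.
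$$
Since $\widehat\Sigma-\Sigma$ is a Hilbert-space-valued Gaussian polynomial of degree two, hypercontractivity yields, for $q\ge2$,
$$
\mathbb E\|\widehat\Sigma-\Sigma\|_{HS}^2\le 4L^2/n,\qquad \mathbb E\|\widehat\Sigma-\Sigma\|_{HS}^q\le c_qL^qn^{-q/2}. \tag{3}
$$

**Regular approximation.** Call the model *regular* if it lives in $\mathbb R^d$ with $d\ge3$ and $C$ is invertible. Given any model, project each $X_i$ onto the first $d$ elements of an orthonormal basis of $\mathbb H$, and add independent $N(0,d^{-2}I_d)$ noise. This gives a regular model with the same $F$. As $d\to\infty$, its loading converges to $B$, and its data operator converges to $X$ in Hilbert–Schmidt norm in every $L^q$.

The next lemma contains Lemma 1. Its second part is a rotation identity of the kind known in statistical physics as a Ward identity.

**Lemma 3.** *Let $\Pi$ be a bounded measurable function of $W$ with values in the self-adjoint operators. Then*
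$$
\mathbb E[X\Pi X^*]=\sigma_\Pi I_n+n^{-1}FD_\Pi F^\top,\qquad \sigma_\Pi=\mathbb E\langle x_1,\Pi x_1\rangle,
$$
*for a symmetric matrix $D_\Pi$. In a regular model, for a unit vector $w$ and $b=Bw$,*
$$
w^\top D_\Pi w=n\,\mathbb E\big[\langle x_1,\Pi x_2\rangle\,y_1y_2\big],\qquad y_l=\langle x_l,C^{-1}b\rangle. \tag{4}
$$

**Proof.** Let $O$ be an orthogonal matrix with $OF=F$. Replacing $X$ by $OX$ changes neither its law nor $W$. Hence $\mathbb E[X\Pi X^*]$ commutes with every such $O$, which gives the stated form. For $\Pi=\widehat P$ we have $0\le\sigma_\Pi\le\operatorname{tr}C$, and Lemma 1 follows.

Put $x_0=X^*Fw/\sqrt n\sim N(\sqrt n\,b,C)$ and $\pi_{kl}=\langle x_k,\Pi x_l\rangle$. Then $w^\top D_\Pi w=\mathbb E(\pi_{00}-\pi_{11})$. Condition on $W-\sum_{l=0}^2x_l\otimes x_l$, which is independent of $(x_0,x_1,x_2)$. For $l\in\{1,2\}$, consider the rotations
$$
(x_0,x_l)\mapsto(x_0\cos t+x_l\sin t,\ x_l\cos t-x_0\sin t).
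$$
They preserve Lebesgue measure and $W$, and hence $\Pi$. The density of $(x_0,x_1,x_2)$ is an invariant function multiplied by $\exp(\sqrt n\langle x_0,C^{-1}b\rangle)$.

Let $h$ be a polynomial whose coefficients are bounded functions of $W$. Changing variables in $\mathbb Eh$ and differentiating at $t=0$ gives
$$
\mathbb E\dot h=-\sqrt n\,\mathbb E[hy_l],
$$
where $\dot h$ is the derivative along the rotation. Take first $l=1$ and $h=\pi_{01}$, and then $l=2$ and $h=\pi_{12}y_1$. This yields
$$
\mathbb E(\pi_{00}-\pi_{11})=\sqrt n\,\mathbb E[\pi_{01}y_1]=n\,\mathbb E[\pi_{12}y_1y_2].\qquad\square
$$

**Lemma 4.** *Let $d\ge3$ and $\omega_1,\dots,\omega_d>0$, and let $z_1,\dots,z_d$ be independent $N(0,I_2)$ vectors. Put $Q=\sum_k\omega_kz_kz_k^\top$, $J(s)=\mathbb P(Q\preceq sI_2)$ and*
$$
\beta_j(t)=\mathbb E\big[(z_{j2}^2-z_{j1}^2)\,1\{Q\preceq\operatorname{diag}(e^{-t},e^t)\}\big].
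$$
*Then $\beta_j(t)\ge0$ for $t>0$, and*
$$
\liminf_{t\downarrow0}\frac{\beta_j(t)}t\ge\frac{\omega_j}3J(1)^2J'(1).
$$

**Proof.** Write $\omega=\omega_j$. For a symmetric $2\times2$ matrix $M$ with eigenvalues $u,v$, let
$$
\phi(u,v)=\mathbb P\Big(\sum_{k\ne j}\omega_kz_kz_k^\top\preceq M\Big).
$$
This is well defined by rotation invariance. It is symmetric, nondecreasing in each argument, and zero unless $u,v>0$.

The set $\mathcal K=\{(z_k)_{k\ne j}:\sum_{k\ne j}\omega_kz_kz_k^\top\preceq I_2\}$ is the unit ball of a norm. For $u,v>0$,
$$
\phi(u,v)=\frac{(uv)^{(d-1)/2}}{(2\pi)^{d-1}}\int_{\mathcal K}\exp\Big\{-\frac12\sum_{k\ne j}(uz_{k1}^2+vz_{k2}^2)\Big\}\,dz .
$$
Thus $\phi$ is positive and smooth on $(0,\infty)^2$, and locally Lipschitz on $\mathbb R^2$. By the (B) theorem, $\log\phi(e^s,e^t)$ is concave. Together with symmetry, this gives two facts about the partial derivatives $\phi_1,\phi_2$:
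$$
u\phi_1\ge v\phi_2\ge0\quad\text{for }0<u\le v,\qquad\qquad \phi_1/\phi\ \text{ is nonincreasing in }u. \tag{5}
$$
In particular, at a fixed trace, $\phi$ is nondecreasing in the smaller eigenvalue.

Write $z_j=\sqrt r(\cos\vartheta,\sin\vartheta)^\top$, where $r\sim\chi^2_2$ and $\vartheta$ is uniform and independent of $r$. The matrix $M_t=\operatorname{diag}(e^{-t},e^t)-\omega z_jz_j^\top$ satisfies
$$
\operatorname{tr}M_t=2\cosh t-\omega r,\qquad\det M_t=1-\omega r(\cosh t+\sinh t\,\cos2\vartheta).
$$
Let $\Phi_t$ be the value of $\phi$ at its eigenvalues. For fixed $r$ and $t>0$, $\Phi_t$ is therefore nonincreasing in $\cos2\vartheta$. The association inequality gives
$$
k_t(r):=-\mathbb E[\Phi_t\cos2\vartheta\mid r]\ge0,
$$
and so $\beta_j(t)=\mathbb E[rk_t(r)]\ge0$.

From now on, evaluate $\phi$ and its derivatives at $(1-\omega r,1)$, and set them to zero when $\omega r\ge1$. For $0<\omega r<1$, the eigenvalues $1-\omega r$ and $1$ of $M_0$ have $t$-derivatives $-\cos2\vartheta$ and $\cos2\vartheta$. Since $k_0=0$, the first part of (5) gives
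$$
\lim_{t\downarrow0}k_t(r)/t=\tfrac12(\phi_1-\phi_2)\ge\tfrac12\omega r\phi_1 .
$$
By Fatou's lemma, $\liminf_{t\downarrow0}\beta_j(t)/t\ge\frac\omega2\mathbb E[r^2\phi_1]$.

Weight the law of $r$ by $\phi$. The resulting measure has mass $J(1)$ and density at most $1/2$, so
$$
\mathbb E[r^2\phi]\ge\int_0^{2J(1)}\frac{r^2}2\,dr=\frac43J(1)^3 .
$$
By (5), $\phi_1/\phi$ is nondecreasing in $r$ on $(0,1/\omega)$. The association inequality for the normalized measure gives
$$
\mathbb E[r^2\phi_1]\ge\frac{\mathbb E[r^2\phi]\;\mathbb E\phi_1}{J(1)}\ge\frac43J(1)^2\,\mathbb E\phi_1 .
$$
Finally, $J(s)=\mathbb E\phi(s-\omega r,s)$. Dominated convergence and (5) give $J'(1)=\mathbb E(\phi_1+\phi_2)\le2\mathbb E\phi_1$, which completes the proof. $\square$

## 6 Proofs of the main results

### Proof of Theorem 1(i)

We have $\lambda_1(W)\ge\max\{\lambda_1(S),\|x_1\|^2\}$, and $\|x_1\|$ is unbounded and independent of $S$. Hence $\kappa>0$.

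*Step 1: reduction to a regular model.* Let $\psi$ be a unit eigenfunction of $C$ with positive eigenvalue, and put $y=X\psi$. Then $XX^*=M+yy^\top$, where $y$ has a density and is independent of $M$. Almost surely,
$$
\lambda_1(XX^*)>\lambda_1(M)\ge\lambda_2(XX^*).
$$
So the top eigenvalue is simple, and $T$ is continuous at almost every $X$. Since $\|T\|\le\|X\|_{HS}^2$, both $D$ and $\kappa$ converge along the regular approximation. We may therefore assume that the model is regular.

*Step 2: an integral over levels.* Condition on $S$, and put
$$
s=\lambda_1(S),\qquad\Lambda_t=\lambda_1(S+e^tx_1x_1^\top+e^{-t}x_2x_2^\top),\qquad\Lambda=\Lambda_0=\lambda_1(W).
$$
In the notation of Lemma 3 with $\Pi=\widehat P$, let $I=\mathbb E[\pi_{12}y_1y_2]$. The substitution $(x_1,x_2)\mapsto(x_1+x_2,\,x_1-x_2)/\sqrt2$ preserves the law and $W$, so
$$
4I=\mathbb E[(\pi_{11}-\pi_{22})(y_1^2-y_2^2)].
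$$
The derivative of $\Lambda_t$ at zero is $\pi_{11}-\pi_{22}$, and $|\Lambda_t-\Lambda|\le2t(\|x_1\|^2+\|x_2\|^2)$ for $0<t\le1$. By exchangeability, $y_1^2-y_2^2$ and $\Lambda(y_1^2-y_2^2)$ have mean zero. Dominated convergence and the formula $\Lambda_t=s+\int_s^\infty1\{\Lambda_t>\lambda\}\,d\lambda$ give
$$
4I=\lim_{t\downarrow0}\frac1t\int_s^\infty\mathbb E\big[(y_2^2-y_1^2)\,1\{\Lambda_t\le\lambda\}\big]\,d\lambda. \tag{6}
$$

*Step 3: each level contributes a nonnegative amount.* For $\lambda>s$, put $R_\lambda=(\lambda I_d-S)^{-1}$ and $Q_\lambda=(x_k^\top R_\lambda x_l)_{k,l=1}^2$. Then $\Lambda_t\le\lambda$ if and only if $Q_\lambda\preceq\operatorname{diag}(e^{-t},e^t)$.

Diagonalize $C^{1/2}R_\lambda C^{1/2}=\sum_j\omega_jv_jv_j^\top$, and set $z_{jl}=v_j^\top C^{-1/2}x_l$ and $h_j=v_j^\top C^{-1/2}b$. The $z_j$ are independent $N(0,I_2)$ vectors, and
$$
Q_\lambda=\sum_j\omega_jz_jz_j^\top,\qquad y_l=\sum_jh_jz_{jl},\qquad\sum_j\omega_jh_j^2=b^\top R_\lambda b\ge\frac{\|b\|^2}\lambda .
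$$
Changing the sign of one $z_j$ leaves $Q_\lambda$ unchanged, so the cross terms in the integrand of (6) vanish. The integrand is therefore $\sum_jh_j^2\beta_j(t)\ge0$.

Let $J_\lambda$ be the function $J$ of Lemma 4 for $Q_\lambda$, and let $p(\lambda)=J_\lambda(1)=\mathbb P(\Lambda\le\lambda)$. Lemma 4 and Fatou's lemma yield
$$
4I\ge\frac{\|b\|^2}3\int_s^\infty\frac{p(\lambda)^2J_\lambda'(1)}\lambda\,d\lambda. \tag{7}
$$

*Step 4: integration.* The number $p(\lambda)$ is the measure of a fixed bounded set under a nondegenerate Gaussian law whose covariance is smooth in $\lambda$. So $p$ is smooth on $(s,\infty)$. Since $\Lambda>s$ almost surely, $p'$ is the density of $\Lambda$.

The matrix $(\lambda-s)R_\lambda$ is nondecreasing in $\lambda$. Thus, for $\eta>0$,
$$
p(\lambda+\eta)\le J_\lambda\Big(1+\frac\eta{\lambda-s}\Big),
$$
and hence $J_\lambda'(1)\ge(\lambda-s)p'(\lambda)$. Insert this in (7). As $p(\Lambda)$ is uniform on $(0,1)$, the association inequality gives
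$$
4I\ge\frac{\|b\|^2}3\,\mathbb E\Big[\Big(1-\frac s\Lambda\Big)p(\Lambda)^2\Big]\ge\frac{\|b\|^2}9\,\mathbb E\Big[1-\frac s\Lambda\Big].
$$
Average over $S$ and apply (4). $\square$

### Proof of Theorem 1(ii)

Write $Bf=(w^\top f)b$ with $\|w\|=1$, and put $u=Fw/\sqrt n$ and $\mu=\sqrt n\,b$. Then $X_i=u_i\mu+Z_i$ with $\|u\|=1$.

For an $n\times n$ matrix $M\succeq0$, let $\mathcal P(M)$ be the projector onto its leading $m$ eigenvectors, and put $[M]_m=M\mathcal P(M)$. Then $T=[XX^*]_m$. Let $\Psi_1(M)$ and $\Psi_2(M)$ be the traceless parts of $\mathcal P(M)$ and of $[M]_m-\frac mnM$, respectively. Both maps commute with orthogonal conjugation.

To avoid ties, let $N$ be an independent standard $n\times n$ Wishart matrix with $n$ degrees of freedom, and fix $\eta>0$. We prove by induction on the finite rank of $C$ that, for all unit vectors $u$ and all $\mu$,
$$
\mathbb E\,u^\top\Psi_l(XX^*+\eta N)u\ge0,\qquad l=1,2. \tag{8}
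$$
If $\mu=0$, both expectations vanish by rotation invariance.

*Step 1: the part of $\mu$ orthogonal to the range of $C$.* This part adds a nonnegative multiple of $uu^\top$ to $XX^*$. Let $M$ be the matrix $XX^*+\eta N$ computed without it. Since $M$ has a density, $u$ is almost surely a cyclic vector for $M$. It is then cyclic for every $M_r=M+ruu^\top$, so $M_r$ has simple spectrum for all $r\ge0$.

Let $(\lambda_j,v_j)$ be the eigenpairs of $M_r$, and put $q_j=(u^\top v_j)^2$ and $q=\sum_{j\le m}q_j$. First-order perturbation gives
$$
\frac{dq}{dr}=2\sum_{j\le m<k}\frac{q_jq_k}{\lambda_j-\lambda_k}\ge0,\qquad\frac d{dr}\operatorname{tr}[M_r]_m=q,
$$
$$
\frac d{dr}u^\top[M_r]_mu=q^2+2\sum_{j\le m<k}\frac{\lambda_jq_jq_k}{\lambda_j-\lambda_k}\ge q^2+2q(1-q)\ge q .
$$
Therefore $u^\top\Psi_1(M_r)u=q-m/n$ is nondecreasing, and
$$
\frac d{dr}u^\top\Psi_2(M_r)u\ge\Big(1-\frac1n\Big)u^\top\Psi_1(M_r)u .
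$$
If both expectations are nonnegative at $r=0$, they remain so for $r>0$. This settles $C=0$ and reduces the inductive step to a nonzero $\mu$ in the range of $C$.

*Step 2: lowering the rank.* Let $a$ be the solution of $Ca=\mu$ in the range of $C$. Put $v=\langle\mu,a\rangle>0$ and $y=Xa/v\sim N(u,v^{-1}I_n)$. Then
$$
X_i=y_i\mu+Z_i',
$$
where the $Z_i'$ are i.i.d. centered Gaussian and independent of $y$. Their covariance $C-v^{-1}\mu\otimes\mu$ has rank one less than $C$.

Given $y$, this is a model of the same type, with direction $\bar y=y/\|y\|$ and loading $\|y\|\mu$. Symmetry and the inductive hypothesis give
$$
\mathbb E[\Psi_l(XX^*+\eta N)\mid y]=k_l(\|y\|)\,(\bar y\bar y^\top-I_n/n)\qquad\text{with }k_l\ge0 .
$$
Given $\|y\|$, the density of $\bar y$ on the sphere is proportional to $\exp(v\|y\|u^\top\bar y)$. Its even part is increasing in $(u^\top\bar y)^2$. The association inequality under the uniform law gives $\mathbb E[(u^\top\bar y)^2\mid\|y\|]\ge1/n$, and (8) follows.

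*Step 3: limits.* The positive eigenvalues of $XX^*$ are almost surely simple. Indeed, if $\operatorname{rank}C\ge n$, then $XX^*$ has a density. Otherwise it is obtained from a multiple of $uu^\top$ by adding finitely many independent matrices $\xi\xi^\top$, with $\xi$ nondegenerate Gaussian. Each addition almost surely keeps the positive eigenvalues simple, by strict interlacing.

Hence $[\,\cdot\,]_m$ is almost surely continuous at $XX^*$. We may let $\eta\downarrow0$ and approximate $Z_i$ by its finite Karhunen–Loève expansions. This gives $\mathbb E\,u^\top\Psi_2(XX^*)u\ge0$ for every $C$.

By symmetry, $\mathbb ET=\sigma I_n+\omega uu^\top$ for some $\omega$, so $D=\omega ww^\top$. Also $\mathbb EXX^*=(\operatorname{tr}C)I_n+\|\mu\|^2uu^\top$. The inequality just obtained reads $\omega\ge\frac mn\|\mu\|^2=m\|b\|^2$. $\square$

### Proof of Lemma 2

Put $E=\widehat\Sigma-\Sigma$. For self-adjoint $M$ with $\|M-\Sigma\|_{HS}<\delta/4$, the leading rank-$m$ projector $\mathcal P(M)$ is a resolvent integral over a fixed contour at distance at least $\delta/2$ from the spectrum of $\Sigma$. Its derivatives are therefore bounded in terms of $L$ and $\delta$. The classical formula for the first derivative (see Dauxois, Pousse and Romain, 1982) is
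$$
\mathcal P'(\Sigma)[H]=\sum_{j\le m<k}\frac{\langle\gamma_j,H\gamma_k\rangle}{\tau_j-\tau_k}(\gamma_j\otimes\gamma_k+\gamma_k\otimes\gamma_j). \tag{9}
$$
The kernel of $\Sigma$ plays no role, because $b$ and the data are orthogonal to it. Since projectors have norm one, for every value of $E$ we have
$$
\|\widehat P-P\|\le c\|E\|_{HS},\qquad\|\widehat P-P-\mathcal P'(\Sigma)[E]\|\le c\|E\|_{HS}^2. \tag{10}
$$
The claim about $\sigma=\mathbb E\langle x_1,\widehat Px_1\rangle$ follows from (3) and (10).

Let $\widetilde{\mathcal P}$ be $\mathcal P$ multiplied by a smooth $[0,1]$-valued function of $\|M-\Sigma\|_{HS}^2$ that equals one for $\|M-\Sigma\|_{HS}\le\delta/8$ and zero for $\|M-\Sigma\|_{HS}\ge\delta/5$. Its first two derivatives are globally bounded. Take $\Pi=\widetilde{\mathcal P}(\widehat\Sigma)$. By (3) with $q=8$, $\mathbb P(\Pi\ne\widehat P)=O(n^{-4})$. Since $\mathbb E\|X\|_{HS}^4=O(n^2)$, the Cauchy–Schwarz inequality gives $\|D-D_\Pi\|=O(n^{-1})$.

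In a regular model, integrate (4) by parts in $x_1$ and in $x_2$. Each factor $y_l$ becomes a derivative with respect to $x_l$ in the direction $b$. With $H_l=x_l\otimes b+b\otimes x_l$, and using exchangeability, we obtain
$$
w^\top D_\Pi w=n\,\mathbb E\langle b,\Pi b\rangle+2\,\mathbb E\langle x_1,\widetilde{\mathcal P}'(\widehat\Sigma)[H_1]b\rangle+\frac1n\,\mathbb E\langle x_1,\widetilde{\mathcal P}''(\widehat\Sigma)[H_1,H_2]x_2\rangle .
$$
All integrands are continuous and polynomially bounded. The identity therefore extends to every model by regular approximation, with $\widetilde{\mathcal P}$ held fixed.

The first term is $n\mathbb E\|\widehat Pb\|^2+O(n^{-3})$, and the last is $O(n^{-1})$. In the middle term, replacing $\widehat\Sigma$ by $\Sigma$ costs $O(n^{-1/2})$ by (3). Formula (9) then gives the sum in (2). $\square$

### Proof of Theorem 2

Let $\bar\sigma$ and $\bar D$ be the averages of $\sigma^{(g)}$ and $D^{(g)}$, and put $\Delta=\lambda_K(\bar D)$. Below, $c$ and $c_0$ denote positive constants of the permitted kind.

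*Step 1: in case (i), $\Delta\ge c_0$.* By Theorem 1 and (A2), it suffices to bound $n\kappa$ below under (A1) and (A3). Let $n_1=(32L/\epsilon)^2$.

Suppose $n\ge n_1$. By (3), $\mathbb E\|S/n-\Sigma\|\le4L/\sqrt n$, so $\|S/n-\Sigma\|\le\epsilon/4$ with probability at least $1/2$. On this event $\lambda_1(S)\le2nL$, and a leading unit eigenfunction $\gamma$ of $S$ satisfies
$$
\langle\gamma,C\gamma\rangle\ge\tau_1-\epsilon/2-\|B\|^2\ge\epsilon/2 .
$$
Also $\lambda_1(W)\ge\lambda_1(S)+\langle\gamma,x_1\rangle^2$, and $x_1$ is independent of $S$. Hence
$$
\kappa\ge\tfrac12\,\mathbb P(\chi_1^2\ge1)\,\frac{\epsilon}{5nL}.
$$

Suppose $n<n_1$. Condition (A3) implies $\|C\|\ge\epsilon$. Using $\lambda_1(W)\ge\|x_1\|^2$ and Markov's inequality,
$$
\kappa\ge\tfrac12\,\mathbb P\{\lambda_1(S)\le2nL\}\;\mathbb P(\|x_1\|^2\ge4nL)\ge\tfrac14\,\mathbb P(\epsilon\chi_1^2\ge4n_1L).
$$

*Step 2: in case (ii), $\Delta\ge c_0(1+n\nu)$ for $n\ge n_0$.* By (A3), $\operatorname{tr}(PC)\ge\langle\gamma_1,C\gamma_1\rangle\ge\epsilon$. Use $\tau_j-\tau_k\le L$ and $(x+y)^2\ge x^2/2-y^2$. The second term in (2) is then at least
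$$
\frac\epsilon L\|b-Pb\|^2-2\|Pb\|^2\ge\frac\epsilon L\|b\|^2-3\|Pb\|^2 .
$$
By (3) and (10), $n\mathbb E\|\widehat Pb\|^2\ge\frac n2\|Pb\|^2-c_1$ for a constant $c_1>0$. The left side is nonnegative, so it is also at least $\eta$ times the right side, where $\eta=\min\{1,\epsilon\rho/(4Lc_1)\}$. Averaging (2) over $g$ gives, for $n\ge6/\eta$,
$$
\Delta\ge\frac{3\epsilon\rho}{4L}+\Big(\frac{\eta n}2-3\Big)\nu-cn^{-1/2},
$$
which proves the claim.

It remains to show that the expected loss is at most $cn/(G\Delta)$ whenever $\Delta\ge c_0$.

*Step 3: fluctuations.* Write matrices in blocks with respect to $\operatorname{col}(F)$, with basis $F/\sqrt n$, and its orthogonal complement. Then $\mathbb E\widehat T=\bar\sigma I_n+\operatorname{diag}(\bar D,0)$. Put
$$
\mathcal E^2=\|(\widehat T_{11}-\bar\sigma I_K-\bar D)\bar D^{-1/2}\|_{HS}^2+\|\widehat T_{21}\bar D^{-1/2}\|_{HS}^2 .
$$
Let $t_g=\|X^{(g)}\|_{HS}^2$. It has mean at most $nL$ and variance at most $2n\operatorname{tr}\{(\Sigma^{(g)})^2\}\le2nL^2$. Hence $\mathbb E[t_g^2\,1\{t_g>2nL\}]\le8nL^2$. By independence and $(T^{(g)})^2\preceq t_gT^{(g)}$,
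$$
\mathbb E\mathcal E^2\le\frac1{G^2}\sum_g\mathbb E\big[t_g\operatorname{tr}(\bar D^{-1}T_{11}^{(g)})\big]\le\frac1G\Big\{2nLK\Big(1+\frac L\Delta\Big)+\frac{8nL^2}\Delta\Big\}\le\frac{cn}G. \tag{11}
$$
The second inequality splits the expectation according to whether $t_g\le2nL$.

For a unit vector $u\perp\operatorname{col}(F)$, we have $0\le u^\top T^{(g)}u\le\|X^{(g)*}u\|^2$ and $X^{(g)*}u\sim N(0,C^{(g)})$. Thus $\mathbb E\exp\{u^\top T^{(g)}u/(4L)\}\le2$. Bernstein's inequality and a union bound over a $1/4$-net of size at most $9^n$ give
$$
\mathbb E\|\widehat T_{22}-\bar\sigma I\|^2\le c\Big(\frac nG+\frac{n^2}{G^2}\Big). \tag{12}
$$

*Step 4: eigenvectors.* Let $\Omega$ be the event that $\mathcal E^2\le\Delta/4$ and $\|\widehat T_{22}-\bar\sigma I\|\le\Delta/4$. On $\Omega$ we have $\widehat T_{11}\succeq\bar\sigma I_K+\bar D/2$. By interlacing, each of the leading $K$ eigenvalues of $\widehat T$ equals $\bar\sigma+l$ for some $l\ge\Delta/2$.

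Let $(p,q)$ be a corresponding unit eigenvector, and put $H=(\bar\sigma+l)I-\widehat T_{22}\succeq\frac l2I$. The eigenvalue equations give
$$
Hq=\widehat T_{21}p,\qquad\tfrac12p^\top\bar Dp\le p^\top(\widehat T_{11}-\bar\sigma I_K)p=l\|p\|^2-q^\top Hq\le l .
$$
Therefore $\|q\|^2\le(4/l^2)\,\mathcal E^2\cdot2l\le16\mathcal E^2/\Delta$.

The loss is twice the sum of $\|q\|^2$ over the $K$ leading eigenvectors. It is thus at most $32K\mathcal E^2/\Delta$ on $\Omega$, and at most $2K$ always. Put $x=n/(G\Delta)$. Markov's inequality, (11) and (12) give $\mathbb P(\Omega^c)\le c(x+x^2)$. The expected loss is at most $c\min(1,x+x^2)\le2cx$. $\square$

### Proof of Theorem 3

*Step 1: the spike.* Since $b\perp\gamma_1$, we have $C\gamma_1=\tau_1\gamma_1$. Lemma 2 gives $\sigma\to\tau_1$, and the second term in (2) equals $2\tau_1\sum_{k\ge2}b_k^2/(\tau_1-\tau_k)$.

Put $h=\sum_{k\ge2}b_k\gamma_k/(\tau_1-\tau_k)$. By (9) and (10),
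$$
\widehat Pb=n^{-1}(X\gamma_1)^\top(Xh)\,\gamma_1+O(\|\widehat\Sigma-\Sigma\|_{HS}^2).
$$
Here $X\gamma_1\sim N(0,\tau_1I_n)$ is independent of $Xh$. With (3), this gives
$$
n\,\mathbb E\|\widehat Pb\|^2\to\tau_1\langle h,\Sigma h\rangle=\tau_1\sum_{k\ge2}\frac{\tau_kb_k^2}{(\tau_1-\tau_k)^2}.
$$
Adding the two terms shows that $D\to\tau_1\theta$.

*Step 2: comparison with a Gaussian matrix.* Rotate $\mathbb R^n$ so that $F/\sqrt n$ is the first basis vector. Write the score vector of covariate $g$ as $(\zeta_g,N_g)\in\mathbb R\times\mathbb R^{n-1}$, and put $\zeta=(\zeta_1,\dots,\zeta_G)^\top$ and $N=(N_1,\dots,N_G)$.

We have $\mathbb E\zeta_g^2=\sigma+D$. Moreover,
$$
|\zeta_g|\le\sqrt n\,\|(\widehat P^{(g)}-P)b\|+\Big\|n^{-1/2}\sum_if_iZ_i^{(g)}\Big\|,
$$
so $\mathbb E\zeta_g^4$ is bounded, by (3) and (10). Hence $\|\zeta\|^2/G\to\tau_1(1+\theta)$ in probability.

Next, $\|N_g\|^2=n\lambda_1(\widehat\Sigma^{(g)})-\zeta_g^2$. The fourth-moment bounds and a union bound over the $G=O(n)$ covariates give $\max_g|\,\|N_g\|^2/n-\tau_1|\to0$ in probability.

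By the invariance used in Lemma 3, the direction of $N_g$ is uniform and independent of $(\zeta_g,\|N_g\|)$. We may therefore write $N_g=\|N_g\|\,\xi_g/\|\xi_g\|$, where $\Xi=(\xi_1,\dots,\xi_G)$ is a standard Gaussian matrix independent of $\zeta$. Since $\max_g|\,\|\xi_g\|^2/n-1|\to0$ in probability and $\|\Xi\|=O_P(\sqrt G)$,
$$
\|N-\sqrt{\tau_1}\,\Xi\|=o_P(\sqrt G).
$$

*Step 3: the eigenvector.* For $s$ near one, define
$$
\ell_n(s)=\frac{\lambda_1(s\,\zeta\zeta^\top+N^\top N)}{G\tau_1}=\lambda_1\Big(s(1+\theta)\frac{\zeta\zeta^\top}{\|\zeta\|^2}+\frac{\Xi^\top\Xi}G\Big)+o_P(1).
$$
By rotation invariance of $\Xi$, the law of the last eigenvalue is unchanged if $\zeta$ is replaced by an independent standard Gaussian vector. That vector has squared norm $G(1+o_P(1))$. The spiked eigenvalue limit therefore gives $\ell_n(s)\to\ell(s(1+\theta))$ in probability.

The function $\ell_n$ is convex. Let $v$ be the unit right singular vector of $\widehat A$ paired with $\widehat F/\sqrt n$. Then a subgradient of $\ell_n$ at $s=1$ is
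$$
\frac{(v^\top\zeta)^2}{G\tau_1}=\ell_n(1)\Big(\frac{\widehat F^\top F}n\Big)^2 .
$$
It lies between the left and right difference quotients of $\ell_n$. The limit $\ell$ is differentiable, including at $1+\sqrt\alpha$, so the subgradient converges in probability to $(1+\theta)\ell'(1+\theta)$. Consequently,
$$
\Big(\frac{\widehat F^\top F}n\Big)^2\to\frac{(1+\theta)\,\ell'(1+\theta)}{\ell(1+\theta)}=\frac{\max(1-\alpha/\theta^2,\,0)}{1+\alpha/\theta}.\qquad\square
$$
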